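# A Short Proof of the Fritz John Conditions for Vector Optimization with Differences of Convex Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the vector problem

$$(VP)\quad\begin{cases}\mathbb R^p_+\text{-Minimize } f(x)-g(x)\\ \text{subject to } x\in C,\ Ax=b,\ l(x)\in -Q,\ h(x)-k(x)\in-\mathbb R^m_+\end{cases}$$

in Banach spaces. The components of $f,g,h,k$ are real-valued convex functions, $C$ is closed and convex, $A$ is linear and continuous, $Q$ is a closed convex cone with nonempty interior, and $l$ is $Q$-convex. We give a short proof of Taa's theorem that Lagrange–Fritz–John multipliers exist at every local weak minimal solution, for every choice of subgradients of the components of $g$ and $k$. One application of Jensen's inequality shows that the ordering cone and the values of the partially linearized data generate a convex cone different from the whole space. Any nonzero continuous linear functional that is nonnegative on this cone is a multiplier. The proof needs no scalarization of the problem, no subdifferential calculus and no theorem of the alternative. It quotes only the Hahn–Banach theorem.

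**Mathematics Subject Classifications (2020).** Primary: 90C29; Secondary: 90C46, 90C26.

**Key words:** Vector optimization, Difference of convex mappings, Fritz John conditions, Convex cones, Fractional programming.

## 1. Introduction

Multiplier rules for differences of convex functions have been reached by several routes. Hiriart-Urruty [8] studied the scalar case. Taa [13, Theorem 3.1] obtained the Fritz John conditions for (VP). His proof scalarizes the problem with the oriented distance, lifts it to an epigraph, and applies the Moreau–Rockafellar formula and the formula for the subdifferential of a maximum. For scalar objectives with cone constraints, Correa, López and Pérez-Aros [1] also work with subdifferentials of maxima, while Dolgopolik [2] passes to a convex program by partial linearization. Guo and Li [6] treated approximate solutions of vector problems. Shafie and Bozorgnia [12], revisiting that work, derive necessary conditions from a theorem of the alternative of the kind that goes back to Fan, Glicksberg and Hoffman [3]. Gadhi and Amrani Zerrifi [4] use a separation argument for approximate quasi-efficient solutions.

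The shortest earlier route to Taa's theorem that we know is partial linearization followed by a theorem of the alternative, as in [12, Lemma 4.2 and Theorem 4.3]. Here we prove the theorem in full by a more direct argument. A multiplier has to be nonnegative on certain vectors, so we form the convex cone generated by those vectors. It then suffices to find one vector outside this cone, and a single inequality does so. Remark 3.1 compares the two arguments step by step.

The ingredients are not new. The linearized mapping is the one used in [13], and the derivation of complementary slackness is the usual one. Working with cones in the space of values belongs to image space analysis; see Giannessi [5]. Montiel López and Ruiz Galán [10, Theorem 3.1] apply the Mazur–Orlicz theorem to the convex hull of the values of the data. Combining finitely many variations into one is a classical device of control theory; see Hestenes [7]. Our contribution is only the arrangement of these ideas into a shorter proof.

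Section 2 fixes the notation and recalls a consequence of the Hahn–Banach theorem. Section 3 contains the proof (Lemma 3.1 and Theorem 3.1) and two corollaries. Section 4 records the consequence for fractional problems.

## 2. Preliminaries

Let $X$, $Z$ and $W$ be real Banach spaces, and let a star denote the topological dual. Convex cones are understood to contain $0$. We keep the hypotheses of [13]:

- $f_i,g_i,h_j,k_j:X\to\mathbb R$ are convex for $i=1,\dots,p$ and $j=1,\dots,m$;
- $C\subset X$ is nonempty, closed and convex, $A:X\to W$ is linear and continuous, and $b\in W$;
- $Q\subset Z$ is a closed convex cone with $\operatorname{Int}Q\ne\emptyset$;
- $l:X\to Z$ is $Q$-convex, that is, $tl(x)+(1-t)l(x')-l(tx+(1-t)x')\in Q$ for all $x,x'\in X$ and $t\in[0,1]$.

Here $p\ge1$, and we also allow $m=0$. Put $E=\{x\in X:Ax=b\}$. A feasible point $\bar x$ is a *local weak minimal solution* if it has a neighborhood containing no feasible point at which all $p$ objectives are strictly smaller than at $\bar x$.

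We write $(-Q)^o$ for the set of $z^*\in Z^*$ that are nonnegative on $Q$. The indicator function $\delta_B$ equals $0$ on $B$ and $+\infty$ elsewhere. For a convex function $\psi$ finite at $\bar x$, the relation $x^*\in\partial\psi(\bar x)$ means that $x^*\in X^*$ and $\psi(x)-\psi(\bar x)\ge\langle x^*,x-\bar x\rangle$ for all $x\in X$.

The following textbook fact, usually credited to M. G. Krein (see [9]), is the supporting hyperplane theorem at the vertex of a cone. We include its standard proof for completeness.

**PROPOSITION 2.1.** *Let $K$ be a convex cone with nonempty interior in a real normed space $Y$. If $K\neq Y$, then some nonzero $\lambda\in Y^*$ is nonnegative on $K$.*

*Proof.* Let $K$ contain the closed ball with center $u$ and radius $r>0$. Then $-u\notin K$, since otherwise $K\supset K-u$ would be a neighborhood of $0$ and hence equal to $Y$. The function $\varphi(y)=\inf\{t\ge0:tu-y\in K\}$ is sublinear, vanishes on $-K$, and satisfies $\varphi(y)\le\|y\|/r$ and $\varphi(u)=1$. The Hahn–Banach theorem gives a linear $\lambda\le\varphi$ with $\lambda(u)=1$. This $\lambda$ is continuous and nonpositive on $-K$. □

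## 3. Optimality Conditions

Let $\bar x$ be feasible for (VP), and choose any $x_i^*\in\partial g_i(\bar x)$, $i=1,\dots,p$, and $w_j^*\in\partial k_j(\bar x)$, $j=1,\dots,m$. Put

$$Y=\mathbb R^p\times\mathbb R^m\times Z,\qquad P=\mathbb R^p_+\times\mathbb R^m_+\times Q,\qquad e=((1,\dots,1),0,0)\in Y,$$

and write $y\le y'$ when $y'-y\in P$. Define $H=(\tilde f,\tilde h,l):X\to Y$ by

$$\tilde f_i(x)=f_i(x)-f_i(\bar x)-\langle x_i^*,x-\bar x\rangle,\qquad \tilde h_j(x)=h_j(x)-k_j(\bar x)-\langle w_j^*,x-\bar x\rangle .$$

The mapping $H$ is $P$-convex, and $H(\bar x)=(0,(h-k)(\bar x),l(\bar x))\le0$. By the definition of a subgradient,

$$\big((f-g)(x)-(f-g)(\bar x),\ (h-k)(x),\ l(x)\big)\le H(x)\qquad\text{for all }x\in X.\tag{1}$$

Let $K$ be the convex cone generated by $P\cup H(C\cap E)$, that is, the set of finite nonnegative linear combinations of elements of this union.

**LEMMA 3.1.** *If $\bar x$ is a local weak minimal solution of* (VP), *then $-e\notin K$.*

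*Proof.* Otherwise $\sum_s t_sH(v_s)\le-e$ for finitely many $t_s\ge0$ and $v_s\in C\cap E$. For small $\varepsilon>0$, the point $x_\varepsilon=\bar x+\varepsilon\sum_s t_s(v_s-\bar x)$ is a convex combination of $\bar x$ and the $v_s$. Hence $x_\varepsilon\in C\cap E$, and Jensen's inequality gives

$$H(x_\varepsilon)\le\Big(1-\varepsilon\sum_s t_s\Big)H(\bar x)+\varepsilon\sum_s t_sH(v_s)\le-\varepsilon e.\tag{2}$$

By (1), $x_\varepsilon$ is feasible and lowers every objective by at least $\varepsilon$. Since $x_\varepsilon\to\bar x$ as $\varepsilon\to0$, this contradicts local weak minimality. □

We now obtain [13, Theorem 3.1].

**THEOREM 3.1.** *Under the hypotheses of Section 2, let $\bar x$ be a local weak minimal solution of* (VP). *For every choice of $x_i^*\in\partial g_i(\bar x)$, $i=1,\dots,p$, and $w_j^*\in\partial k_j(\bar x)$, $j=1,\dots,m$, there are $\alpha\in\mathbb R^p_+$, $\beta\in\mathbb R^m_+$ and $z^*\in(-Q)^o$, not all zero, such that*

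$$\langle z^*,l(\bar x)\rangle=0,\qquad\beta_j\big(h_j(\bar x)-k_j(\bar x)\big)=0\quad(j=1,\dots,m),\tag{3}$$

$$\sum_{i=1}^p\alpha_ix_i^*+\sum_{j=1}^m\beta_jw_j^*\in\partial\Big(\sum_{i=1}^p\alpha_if_i+\sum_{j=1}^m\beta_jh_j+z^*\circ l+\delta_{C\cap E}\Big)(\bar x).\tag{4}$$

*Proof.* The cone $K$ has interior points because it contains $P$, and $K\ne Y$ by Lemma 3.1. By Proposition 2.1, some nonzero $\lambda=(\alpha,\beta,z^*)\in Y^*$ is nonnegative on $K$.

Since $P\subset K$, we have $\alpha\in\mathbb R^p_+$, $\beta\in\mathbb R^m_+$ and $z^*\in(-Q)^o$. The left-hand sides in (3) are therefore nonpositive. Their sum is $\langle\lambda,H(\bar x)\rangle\ge0$, so they all vanish. Consequently, with $L=\sum_i\alpha_if_i+\sum_j\beta_jh_j+z^*\circ l$, every $x\in C\cap E$ satisfies

$$0\le\langle\lambda,H(x)\rangle=\langle\lambda,H(x)-H(\bar x)\rangle=L(x)-L(\bar x)-\Big\langle\sum_i\alpha_ix_i^*+\sum_j\beta_jw_j^*,\,x-\bar x\Big\rangle .$$

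This is (4). □

*Remark 3.1.* The proof by a theorem of the alternative shares with ours the mapping $H$ and the final computation. In between, for a convex neighborhood $V$ of $\bar x$ on which $\bar x$ is weakly minimal, it has five steps:

(a) show that $H(x)\in-\operatorname{Int}P$ has no solution in $C\cap E\cap V$;

(b) verify that $H(C\cap E\cap V)+P$ is convex;

(c) separate this set from $-\operatorname{Int}P$;

(d) extract the signs of the multipliers and the inequality $\langle\lambda,H(x)\rangle\ge0$ from the separation inequality, by scaling and passing to the closure;

(e) use convexity again to remove $V$.

Steps (b)–(d) form the proof of the alternative. In our argument, inequality (2) does the work of (a), (b) and (e) together, and it is the only place where convexity of the data is used. Step (c) reduces to the special case in Proposition 2.1. Step (d) is absent, because the required inequalities are built into the definition of $K$.

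The argument never uses strict feasibility, so it also covers a case in which step (a) would be vacuous.

**COROLLARY 3.1.** *If $Z$ is finite-dimensional, Theorem 3.1 holds without the assumption $\operatorname{Int}Q\neq\emptyset$.*

*Proof.* Lemma 3.1 does not use this assumption. In a finite-dimensional space, every convex cone other than the whole space lies in a closed half-space whose boundary contains $0$ [11, Corollary 11.7.3]. Use this fact in place of Proposition 2.1. □

A Slater condition gives multipliers of Karush–Kuhn–Tucker type.

**COROLLARY 3.2.** *In Theorem 3.1, suppose that, for the chosen subgradients, some $x_0\in C\cap E$ satisfies $l(x_0)\in-\operatorname{Int}Q$ and $\tilde h_j(x_0)<0$ for all $j$. Then the multipliers can be taken with $\alpha\neq0$.*

*Proof.* Take $\lambda$ as in the proof of the theorem. If $\alpha=0$, then $(\beta,z^*)$ is nonzero and nonnegative on $\mathbb R^m_+\times Q$, hence positive on the interior of that cone. This gives $\langle\lambda,H(x_0)\rangle<0$, although $H(x_0)\in K$. □

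The case $m=0$ of Corollary 3.2 is [13, Corollary 3.2].

*Remark 3.2.* Some form of Proposition 2.1 is unavoidable, because Theorem 3.1 implies it for closed cones in Banach spaces. Indeed, let $Q\ne Z$ and $u\in\operatorname{Int}Q$. Take $X=C=E=\mathbb R$, $p=m=1$, $f(x)=x$, $g=k=0$, $h=-1$ and $l(x)=-xu$. The feasible set is $[0,\infty)$, so $\bar x=0$ is a solution. Conditions (3) and (4) give $\beta=0$ and $\alpha=\langle z^*,u\rangle$. Hence $z^*$ is a nonzero functional that is nonnegative on $Q$.

## 4. Application to Fractional Problems

Assume in addition that $f_i\ge0$ and $g_i>0$ on $X$ for all $i$. Let (VFP) be the problem of $\mathbb R^p_+$-minimizing $(f_1/g_1,\dots,f_p/g_p)$ under the constraints of (VP). The usual parametric reduction, also used in [13, Section 4], gives the following result.

**THEOREM 4.1.** *Under these assumptions, let $\bar x$ be a local weak minimal solution of* (VFP), *and put $r_i=f_i(\bar x)/g_i(\bar x)$. For every choice of $x_i^*\in\partial g_i(\bar x)$ and $w_j^*\in\partial k_j(\bar x)$, there are $\alpha\in\mathbb R^p_+$, $\beta\in\mathbb R^m_+$ and $z^*\in(-Q)^o$, not all zero, that satisfy* (3) *and*

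$$\sum_{i=1}^p\alpha_ir_ix_i^*+\sum_{j=1}^m\beta_jw_j^*\in\partial\Big(\sum_{i=1}^p\alpha_if_i+\sum_{j=1}^m\beta_jh_j+z^*\circ l+\delta_{C\cap E}\Big)(\bar x).\tag{5}$$

*Proof.* The function $f_i-r_ig_i$ vanishes at $\bar x$ and is negative exactly where $f_i/g_i<r_i$. Thus $\bar x$ is a local weak minimal solution of (VP) with $r_ig_i$ in place of $g_i$. Since $r_i\ge0$, the function $r_ig_i$ is convex and $r_ix_i^*\in\partial(r_ig_i)(\bar x)$. Apply Theorem 3.1. □

Under further continuity and closedness assumptions, Taa [13, Corollary 3.1 and Theorem 4.1] expands the right-hand sides of (4) and (5) by sum rules. That step is independent of how the multipliers are found, and we do not repeat it.

## References

1. Correa, R., López, M.A. and Pérez-Aros, P. (2022), Optimality conditions in DC constrained mathematical programming problems, arXiv:2207.14059.
2. Dolgopolik, M.V. (2021), DC semidefinite programming and cone constrained DC optimization: theory and local search methods, arXiv:2102.01481.
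3. Fan, K., Glicksberg, I. and Hoffman, A.J. (1957), Systems of inequalities involving convex functions, *Proceedings of the American Mathematical Society*, 8, 617–622.
4. Gadhi, N.A. and Amrani Zerrifi, I. (2025), Optimality conditions for ε-weak local quasi-efficient solutions of D.C. vector optimization problems, *Control and Cybernetics*, 54(3), 289–308.
5. Giannessi, F. (1984), Theorems of the alternative and optimality conditions, *Journal of Optimization Theory and Applications*, 42, 331–365.
6. Guo, X.L. and Li, S.J. (2014), Optimality conditions for vector optimization problems with difference of convex maps, *Journal of Optimization Theory and Applications*, 162, 821–844.
7. Hestenes, M.R. (1966), *Calculus of Variations and Optimal Control Theory*, Wiley, New York.
8. Hiriart-Urruty, J.-B. (1989), From convex optimization to nonconvex optimization. In: Clarke, F.H., Demyanov, V.F. and Giannessi, F. (eds.), *Nonsmooth Optimization and Related Topics*, Plenum Press, pp. 219–239.
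9. Krein, M.G. and Rutman, M.A. (1948), Linear operators leaving invariant a cone in a Banach space, *Uspekhi Matematicheskikh Nauk*, 3(1), 3–95.
10. Montiel López, P. and Ruiz Galán, M. (2016), Revisiting the Hahn–Banach theorem and nonlinear infinite programming, arXiv:1610.00885.
11. Rockafellar, R.T. (1970), *Convex Analysis*, Princeton University Press.
12. Shafie, A. and Bozorgnia, F. (2019), A note on the paper "Optimality conditions for vector optimization problems with difference of convex maps", arXiv:1902.03292.
13. Taa, A. (2005), Optimality conditions for vector optimization problems of a difference of convex mappings, *Journal of Global Optimization*, 31, 421–436.
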